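# On the Critical Temperature in Mutual Information Optimal Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear-quadratic control with mutual information regularization, the optimal policy becomes deterministic and open-loop at high temperature. Enami and Kashima gave a sufficient condition for this, and a necessary condition for optimality of a Gaussian prior. We determine when exact conditions are available. For every system, we bound the critical temperature from both sides, and the upper bound improves on theirs. The bounds coincide, giving a closed formula, if the state is scalar or if an explicit coupling number $\kappa$ is at most one. The second case includes all sufficiently finely sampled systems, in any dimension. For $\kappa\le1$, a change of variables makes the problem strictly convex at every temperature. The necessary condition is then sufficient, the optimum is unique, and alternating optimization converges to it. The constant one is sharp: for any fixed $\bar\kappa>1$, deciding open-loop optimality for systems with $\kappa\le\bar\kappa$ is coNP-hard. We also find the exact rank of the optimal covariance at low temperature.

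## 1 Introduction

Mutual information regularization penalizes the Kullback–Leibler (KL) divergence of a feedback policy from a state-independent prior, which is itself optimized. The weight $\varepsilon$ of the penalty is called the temperature. It is the price of the state information carried by the input, so a basic question is at which price feedback stops paying off.

Enami and Kashima [1] studied this question for the mutual information optimal control problem (MIOCP) with linear dynamics, quadratic costs and Gaussian priors. They proved that every optimal prior satisfies an implicit equation [1, Theorem 1]. They gave sufficient conditions for the optimal covariances to be positive definite or zero [1, Theorems 2 and 3], and analyzed the alternating algorithm of [2] under those conditions. Between the two conditions, their results do not decide whether feedback is used or whether the algorithm finds an optimum. Their later paper [3] concerns a variant with a terminal density constraint.

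The closest other work is by Fox and Tishby [4] on stationary memoryless controllers. By following first-order conditions, they identify the stationary analogue of our number $\varepsilon_0$ as the first critical point, and they describe how the controller order grows as the temperature falls. They also point out nonconvexity and observe suboptimal fixed points numerically. The scalar stationary problem is treated in [5]. Penalizing directed information instead leads to a semidefinite program [6], but that is a different problem.

Our reformulation resembles the objective of sparse Bayesian learning. In that setting, the splitting into convex and concave parts appears in [7], and the one-coordinate analogue of the test $\varepsilon\ge\varepsilon_0$ appears in [8].

This paper asks when the first-order test is globally valid. We prove validity for $\kappa\le1$. We also prove that, unless P = NP, no efficient exact test exists under any larger bound on $\kappa$. For arbitrary systems we obtain computable bounds, which already determine the critical temperature of the example in [1].

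**Organization.** Sections 2 and 3 state the problem and the facts taken from [1]. Section 4 treats optimal solutions, Section 5 the algorithm, and Section 6 an example. Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $|X|$ for the determinant, $\|X\|$ for the Frobenius norm, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The positive semidefinite part of a symmetric $X$ is $X_+$. The cone of positive semidefinite block-diagonal matrices with $T$ blocks of size $m$ is $\mathcal S$. We write $S=\mathrm{diag}(S_0,\dots,S_{T-1})$, and similarly for $R,D,G,Z$. The principal submatrix of $X$ on blocks $j,\dots,T-1$ is $X^{[j]}$.

## 2 Problem Formulation

**Problem 1.** Over policies $\pi_k(\cdot|x)$ and priors $\rho_k=\mathcal N(0,S_k)$ with $S\in\mathcal S$, minimize
$$
\mathbb E\Big[\sum_{k=0}^{T-1}\Big\{\tfrac12u_k^\top R_ku_k+\tfrac12x_k^\top Q_kx_k+\varepsilon\,\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k]\Big\}+\tfrac12x_T^\top Fx_T\Big]
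$$
subject to $x_{k+1}=A_kx_k+B_ku_k+w_k$ and $u_k\sim\pi_k(\cdot|x_k)$. Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\varepsilon>0$, $R_k\succ0$ and $Q_k,F\succeq0$. The variables $x_0\sim\mathcal N(0,W_{-1})$ and $w_k\sim\mathcal N(0,W_k)$ are independent, and all $W_k\succ0$. ◇

The choice $S=0$ forces the deterministic open-loop policy $u\equiv0$. Its cost matrices and state covariances are
$$
\hat\Pi_k=Q_k+A_k^\top\hat\Pi_{k+1}A_k,\quad \hat\Pi_T=F,\qquad
\Sigma^0_{k+1}=A_k\Sigma^0_kA_k^\top+W_k,\quad\Sigma^0_0=W_{-1}.
$$
The linear-quadratic regulator (LQR) has cost matrices $\check\Pi_k=f_k(\check\Pi_{k+1})$, $\check\Pi_T=F$, where
$$
f_k(\Pi)=Q_k+A_k^\top\Pi A_k-A_k^\top\Pi B_k(R_k+B_k^\top\Pi B_k)^{-1}B_k^\top\Pi A_k .
$$

## 3 Alternating Optimization

For $S\in\mathcal S$, put $\Pi_T=F$ and
$$
\begin{gathered}
H_k=R_k+B_k^\top\Pi_{k+1}B_k,\qquad \Gamma_k=\varepsilon H_k^{-1},\qquad E_k=H_k^{-1}B_k^\top\Pi_{k+1}A_k,\\
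L_k=(\Gamma_k+S_k)^{-1},\qquad \Pi_k=f_k(\Pi_{k+1})+\varepsilon E_k^\top L_kE_k .
\end{gathered}\tag{1}
$$
We use the following results of [1], rewritten in this notation.

**Proposition 1** ([1, Propositions 1–4, Lemmas 2–5, Theorem 1, Appendices B and H]).

(a) For fixed $S$, the optimal policy is $\mathcal N(-S_kL_kE_kx,\ S_k-S_kL_kS_k)$. Its cost is
$$
J(S)=\frac12\sum_{k=0}^{T}\mathrm{Tr}(\Pi_kW_{k-1})+\frac\varepsilon2\sum_{k=0}^{T-1}\log|I+S_kH_k/\varepsilon| .
$$
The function $J$ is continuous and coercive on $\mathcal S$, and $0\preceq\check\Pi_k\preceq\Pi_k\preceq\hat\Pi_k$.

(b) Let $\Sigma_k$ be the state covariance under this policy. The gradient of $J$ is $\frac\varepsilon2G$, where
$$G_k=L_k(S_k+\Gamma_k-E_k\Sigma_kE_k^\top)L_k.$$

(c) Every minimizer satisfies $G\succeq0$ and $GS=0$. These two conditions imply, for all $k$,
$$
S_k=\Gamma_k^{1/2}(\Xi_k-I)_+\Gamma_k^{1/2},\qquad \Xi_k:=\Gamma_k^{-1/2}E_k\Sigma_kE_k^\top\Gamma_k^{-1/2}.\tag{2}
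$$

(d) Optimizing the policy and then the prior sends $S$ to $S^+=S-SGS$, and
$$J(S)-J(S^+)\ge\varepsilon\,\mathcal D_{\rm KL}[\mathcal N(0,S^+)\|\mathcal N(0,S)].$$
Every cluster point of Algorithm 1 below satisfies $SGS=0$. ◇

**Algorithm 1.** Choose $S^{(0)}\succ0$ in $\mathcal S$ and iterate $S^{(i+1)}=(S^{(i)})^+$. ◇

Equation (2) is in fact equivalent to $G\succeq0$, $GS=0$. Indeed, with $Y_k=\Gamma_k^{-1/2}S_k\Gamma_k^{-1/2}$,
$$
\Gamma_k^{1/2}G_k\Gamma_k^{1/2}=(I+Y_k)^{-1}(I+Y_k-\Xi_k)(I+Y_k)^{-1}.
$$
Under (2), the middle factor is $(I-\Xi_k)_+$, which annihilates $Y_k$.

## 4 Properties of Optimal Solutions

Let $\Phi(k,j)=A_{k-1}\cdots A_j$ and $\Phi(j,j)=I$. Let $P$ be the symmetric block matrix with
$$
P_{kl}=B_k^\top\hat\Pi_{k+1}\Phi(k+1,l+1)B_l\qquad(k\ge l).
$$
For the noiseless system started at zero, $\frac12u^\top Pu$ is the state cost of the input sequence $u$. Thus $P\succeq0$. Put $M=R^{-1/2}PR^{-1/2}$ and $\mu_k=\lambda_{\max}(M_{kk})$. For $X\succeq0$, define
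$$
\kappa(X)=\max\{\mathrm{Tr}(X\Delta X\Delta):\ \Delta\text{ symmetric block-diagonal},\ \|\Delta\|=1\}.
$$
We call $\kappa:=\kappa(M)$ the *coupling number*. Computing it is a symmetric eigenvalue problem, and $\kappa=\lambda_{\max}(M\circ M)$ when $m=1$. It depends on neither the temperature nor the noise covariances.

**Remark 1.** We have
$$
\kappa\le\sum_k\mu_k^2,\qquad\kappa\le\lambda_{\max}(M)\max_k\mu_k.\tag{3}
$$
For the first bound, $\sigma_{\max}(M_{kl})^2\le\mu_k\mu_l$ gives $\mathrm{Tr}(M\Delta M\Delta)\le(\sum_k\mu_k\|\Delta_k\|)^2$. For the second, use $\mathrm{Tr}(M\Delta M\Delta)\le\lambda_{\max}(M)\mathrm{Tr}(\Delta M\Delta)$.

Suppose that a continuous-time problem on a fixed interval is sampled with period $h$. Then $A_k=I+O(h)$, $B_k=O(h)$, $Q_k=O(h)$, $R_k^{-1}=O(1/h)$ and $T=O(1/h)$. Hence $\mu_k=O(h)$ and $\kappa=O(h)$. So $\kappa\le1$ for all small $h$, whether or not the system is stable. ◇

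### 4.1 Reformulation

Taking $R_k^{1/2}u_k$ as the input gives an equivalent problem with $R=I$. It preserves $M$ and all temperatures defined below, and it commutes with Algorithm 1. The hypothesis of the next lemma can therefore always be met with $X=M$. Define
$$
D_k=B_k^\top\hat\Pi_{k+1}A_k\Sigma_k^0A_k^\top\hat\Pi_{k+1}B_k .
$$
Let $O_j$ be the block column with entries $B_k^\top\hat\Pi_{k+1}\Phi(k+1,j)$, $k=j,\dots,T-1$.

**Lemma 1.** Suppose $R+P=I+X$ with $X\succeq0$. The map $S\mapsto Z=S(S+\varepsilon I)^{-1}$ is a bijection from $\mathcal S$ onto $\mathcal Z=\{Z\in\mathcal S:Z\prec I\}$, and
$$
2\,(J(S)-J(0))=\mathcal J(Z):=\varepsilon\,\psi_X(Z)-g(Z),\tag{4}
$$
where
$$
\psi_X(Z)=\log\frac{|I+ZX|}{|I-Z|},\qquad
g(Z)=\sum_{j=0}^{T-1}\mathrm{Tr}\big[O_jW_{j-1}O_j^\top(I+Z^{[j]}X^{[j]})^{-1}Z^{[j]}\big].
$$
The function $g$ is nonnegative and concave, with $g(0)=0$ and $\nabla g(0)=D$. ◇

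**Lemma 2.** If $X\succeq0$ and $\kappa(X)\le1$, then $\psi_X$ is strictly convex on $\mathcal Z$. ◇

Both lemmas are proved in Appendix A. None of $\mathcal Z$, $\psi_X$, $g$ depends on $\varepsilon$.

### 4.2 Characterization

**Theorem 1.** Let $\kappa\le1$. For every $\varepsilon>0$, Problem 1 has a unique optimal prior $S^*(\varepsilon)$. A matrix $S\in\mathcal S$ satisfies (2) if and only if $S=S^*(\varepsilon)$. Moreover, $S^*$ is continuous in $\varepsilon$. ◇

The proof is in Appendix B. It shows that the optimal prior is the solution of the strictly convex program $\min_{\mathcal Z}\mathcal J$.

### 4.3 Relation with the Temperature Parameter

#### 4.3.1 Deterministic Optimal Policies

For $\theta\in[0,1]^T$, let $M_\theta$ have blocks $\sqrt{\theta_k\theta_l}\,M_{kl}$. Call $\theta$ *admissible* if $\kappa(M_\theta)\le1$. The constant choice $\theta_k=1/\max(1,\sqrt\kappa)$ is always admissible. By (3), so is any $\theta$ with $\sum_k\theta_k^2\mu_k^2\le1$. Define
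$$
e_k(t)=\lambda_{\max}\big((R_k+tB_k^\top\hat\Pi_{k+1}B_k)^{-1}D_k\big),
$$
$$
\varepsilon_0=\max_ke_k(1),\qquad
\varepsilon_\theta=\max_ke_k(\theta_k),\qquad
\varepsilon_\sharp=\max_k\frac{\mu_k}{1+\mu_k}\lambda_{\max}(\Sigma_k^0A_k^\top\hat\Pi_{k+1}A_k).
$$
At $S=0$ we have $\lambda_{\max}(\Xi_k)=e_k(1)/\varepsilon$. So $S=0$ satisfies (2) exactly when $\varepsilon\ge\varepsilon_0$.

**Theorem 2.** For every system there is a critical temperature $\varepsilon_c\in[0,\infty)$ such that $S=0$ is optimal if and only if $\varepsilon\ge\varepsilon_c$. It has the following properties.

(i) For every admissible $\theta$,
$$\varepsilon_0\le\varepsilon_c\le\bar\varepsilon:=\min(\varepsilon_\theta,\varepsilon_\sharp).$$
If $\varepsilon\ge\bar\varepsilon$, then $S=0$ is the only solution of $SGS=0$, and hence the only optimal prior.

(ii) If $\kappa\le1$ or $n=1$, then $\varepsilon_c=\varepsilon_0$. That is, the deterministic open-loop policy is optimal if and only if
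$$
D_k\preceq\varepsilon\,(R_k+B_k^\top\hat\Pi_{k+1}B_k)\quad\text{for all }k.\tag{5}
$$

(iii) If $\varepsilon<\varepsilon_c$, every optimal policy is stochastic and state-dependent at some time. ◇

The proof is in Appendix C.

**Remark 2.** Part (i) contains [1, Theorem 3] for every system. Write $\hat H_k=R_k+B_k^\top\hat\Pi_{k+1}B_k$ and $\check H_k=R_k+B_k^\top\check\Pi_{k+1}B_k$. The hypothesis of that theorem is that, for all $k$,
$$
\varepsilon>\Big[\lambda_{\max}(\Sigma_k^0)\,\sigma_{\max}(A_k)^2\lambda_{\max}(\hat\Pi_{k+1})\Big]
\Big[\frac{\sigma_{\max}(B_k)^2\lambda_{\max}(\hat\Pi_{k+1})\lambda_{\max}(\hat H_k)}{\lambda_{\min}(\check H_k)^2}\Big].\tag{6}
$$
The first bracket is at least $\lambda_{\max}(\Sigma_k^0A_k^\top\hat\Pi_{k+1}A_k)$. Since $\check H_k\preceq\hat H_k$, the second is at least $\lambda_{\max}(\hat H_k^{-1}P_{kk})=\mu_k/(1+\mu_k)$. Thus (6) implies $\varepsilon>\varepsilon_\sharp$. ◇

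An upper bound also holds without the Gaussian restriction, as proved in Appendix D.

**Proposition 2.** If $\varepsilon\ge\max_ke_k(0)$, then $u\equiv0$ is optimal even when the priors are arbitrary probability measures. ◇

Since $e_k(0)\le(1+\mu_k)e_k(1)$, non-Gaussian priors can raise the critical temperature of a sampled system only by a factor $1+O(h)$.

#### 4.3.2 Stochastic Optimal Policies

In [1, Theorem 2], positive definiteness at low temperature is proved when $A_k$ is invertible and $B_k^\top\check\Pi_{k+1}B_k\succ0$. The next theorem, proved in Appendix E, replaces these assumptions by a necessary and sufficient one. Unlike [1], it does not give an explicit temperature range.

**Theorem 3.** For every system and all sufficiently small $\varepsilon>0$, every optimal prior satisfies
$$\operatorname{rank}S_k=\operatorname{rank}(B_k^\top\check\Pi_{k+1}A_k)\quad\text{for all }k.$$
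In particular, the optimal policy is nondegenerate at time $k$ for all small $\varepsilon$ if and only if the LQR gain at time $k$ has full row rank. ◇

### 4.4 Sharpness of the Coupling Condition

For $\kappa\le1$, condition (5) decides open-loop optimality by $T$ semidefiniteness tests. This breaks down immediately above one.

**Theorem 4.** Fix $\bar\kappa>1$. It is coNP-hard to decide whether $S=0$ is optimal, even for rational data with $m=1$, $A_k=I$, $Q_k=0$, $\varepsilon_0<\varepsilon=1$ and $\kappa\le\bar\kappa$. This class contains instances in which $S=0$ is not optimal. ◇

The proof is in Appendix F. In the last-mentioned instances, $S=0$ satisfies (2) and (5) without being optimal. So the constant one in Theorems 1 and 2(ii) cannot be increased, and this conclusion needs no complexity assumption.

## 5 Properties of the Alternating Optimization Algorithm

Convexity alone does not settle the behavior of Algorithm 1. Its fixed points include $S=0$ at every temperature, and the minimizer of $J$ on each face of $\mathcal S$. Appendix G excludes the nonoptimal ones by tracking the inverse covariance.

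**Theorem 5.** Let $S^{(0)}\succ0$ be arbitrary.

(i) If $\kappa\le1$, then $S^{(i)}\to S^*(\varepsilon)$ for every $\varepsilon>0$.

(ii) For every system, $S^{(i)}\to0$ if $\varepsilon\ge\bar\varepsilon$.

(iii) For every system, if $S^{(i)}$ converges, its limit satisfies (2). In particular, it does not converge to zero if $\varepsilon<\varepsilon_0$. ◇

Thus, if $\kappa\le1$ or $n=1$, the algorithm converges to the open-loop policy exactly when that policy is optimal. By Remark 2, part (ii) contains [1, Theorem 5].

## 6 Numerical Example

The example of [1] has $T=5$, $F=10I$, $Q_k=0.5I$, $R_k=\mathrm{diag}(1,2)$, $W_k=10^{-3}I$ for $k\ge0$, and
$$
A_k=\begin{bmatrix}0.9&0.2\\0.1&1.1\end{bmatrix},\quad
B_k=\begin{bmatrix}0.2&0\\0.03&0.08\end{bmatrix},\quad
W_{-1}=\begin{bmatrix}7&3\\3&5\end{bmatrix}.
$$
With $\theta=(1,1,0,0,0)$, the recursions give the following rounded values.

| $k$ | 0 | 1 | 2 | 3 | 4 |
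|---|---|---|---|---|---|
| $\mu_k$ | 0.65 | 0.52 | 0.44 | 0.40 | 0.41 |
| $e_k(\theta_k)$ | 159 | 130 | 149 | 115 | 91 |

Since $\mu_0^2+\mu_1^2\approx0.70$, this $\theta$ is admissible. The largest entry of the last row is $e_0(1)$, so $\varepsilon_\theta=\varepsilon_0$. Theorem 2(i) therefore gives
$$\varepsilon_c=e_0(1)\approx159 .$$
In comparison, (6) requires $\varepsilon>900$ already at $k=0$. The value of $\varepsilon_c$ agrees with the experiments in [1], where the limit is nonzero at $\varepsilon=10^2$ and zero at $\varepsilon=10^4$.

## 7 Conclusion

For $\kappa\le1$, the MIOCP has a strictly convex reformulation and a closed-form critical temperature, and alternating optimization solves it globally. Under any larger bound on $\kappa$, deciding open-loop optimality is coNP-hard. For such systems we give two-sided bounds, which need not coincide. An explicit formula for the temperature at which the covariances first lose rank remains open, as does the exact critical temperature for non-Gaussian priors.

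## Appendix

### A Proofs of Lemmas 1 and 2

**Lemma 1.** The bijection is clear. By continuity, it suffices to prove (4) for $S\succ0$. The Woodbury identity gives
$$H_k^{-1}-\varepsilon H_k^{-1}L_kH_k^{-1}=(H_k+\varepsilon S_k^{-1})^{-1}.$$
Hence (1) is the LQR recursion with input weights $R_k+\varepsilon S_k^{-1}$. Since $R+P+\varepsilon S^{-1}=X+Z^{-1}$,
$$
x^\top\Pi_jx=\min_{u=(u_j,\dots,u_{T-1})}\big\{x^\top\hat\Pi_jx+2u^\top O_jx+u^\top(X+Z^{-1})^{[j]}u\big\}.
$$
Therefore $\hat\Pi_j-\Pi_j=O_j^\top(I+Z^{[j]}X^{[j]})^{-1}Z^{[j]}O_j$, which yields the term $g$.

Eliminating $u_{T-1},\dots,u_0$ in turn is block Gaussian elimination on $X+Z^{-1}$, with pivots $H_k+\varepsilon S_k^{-1}$. Thus $\prod_k|H_k+\varepsilon S_k^{-1}|=|X+Z^{-1}|$. Multiplying by $|S/\varepsilon|=|Z|/|I-Z|$ and taking logarithms yields $\psi_X$.

For any vector $v$ and any $X,Z\succeq0$,
$$
v^\top(I+ZX)^{-1}Zv=\min_p\big\{(v-X^{1/2}p)^\top Z(v-X^{1/2}p)+\|p\|^2\big\}\in[0,\ v^\top Zv].\tag{7}
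$$
This is a minimum of affine functions of $Z$, so $g$ is concave and nonnegative. Finally, block $k$ of $\nabla g(0)$ is
$$\sum_{j\le k}B_k^\top\hat\Pi_{k+1}\Phi(k+1,j)W_{j-1}\Phi(k+1,j)^\top\hat\Pi_{k+1}B_k=D_k.\qquad\square$$

**Lemma 2.** Put $X_Z=X(I+ZX)^{-1}$, so that $0\preceq X_Z\preceq X$. The second derivative of $\psi_X$ in a symmetric block-diagonal direction $\Delta$ is
$$
\mathrm{Tr}\big[((I-Z)^{-1}\Delta)^2\big]-\mathrm{Tr}\big[(X_Z\Delta)^2\big].
$$
If $0\preceq U\preceq V$, then $\mathrm{Tr}(U\Delta U\Delta)\le\mathrm{Tr}(V\Delta U\Delta)\le\mathrm{Tr}(V\Delta V\Delta)$. Apply this to $X_Z\preceq X$ and to $I+Z\preceq(I-Z)^{-1}$. The second derivative is then at least
$$
(1-\kappa(X))\|\Delta\|^2+2\,\mathrm{Tr}(\Delta Z\Delta).
$$
Let $Z$ lie strictly between distinct points $Z',Z''\in\mathcal Z$, and let $\Delta=Z''-Z'$. Then $\ker Z=\ker Z'\cap\ker Z''\subset\ker\Delta$. So $\operatorname{Im}\Delta\subset\operatorname{Im}Z$, and $\mathrm{Tr}(\Delta Z\Delta)>0$. □

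### B Proof of Theorem 1

Normalize $R=I$ and take $X=M$. By Lemmas 1 and 2, $\mathcal J$ is strictly convex. A minimizer exists by Proposition 1(a), so it is unique.

From $S=\varepsilon((I-Z)^{-1}-I)$ we get $dS=\varepsilon^{-1}(S+\varepsilon I)\,dZ\,(S+\varepsilon I)$. Hence, for any value of $\kappa$,
$$
\nabla\mathcal J(Z)=(S+\varepsilon I)G(S+\varepsilon I),\qquad\nabla\mathcal J(Z)\,Z=(S+\varepsilon I)GS.\tag{8}
$$
If $S$ satisfies (2), then $G\succeq0$ and $GS=0$. By (8), $\mathrm{Tr}[\nabla\mathcal J(Z)(Z'-Z)]\ge0$ for all $Z'\in\mathcal Z$, so $Z$ is optimal by convexity. The converse is Proposition 1(c).

The minimizer satisfies $\mathcal J(Z)\le0$, and hence $-\varepsilon\log|I-Z|\le g(Z)\le\mathrm{Tr}D$. It therefore stays in a compact subset of $\mathcal Z$ as $\varepsilon$ ranges over a compact subset of $(0,\infty)$. Joint continuity of $\mathcal J$ in $(\varepsilon,Z)$ and uniqueness now give continuity of $S^*$. □

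### C Proof of Theorem 2

Normalize $R=I$. We have $g(Z)\le\mathrm{Tr}(DZ)$ and $\psi_M(Z)\ge\mathrm{Tr}Z$. So
$$\varepsilon_c:=\sup_{Z\in\mathcal Z\setminus\{0\}}\frac{g(Z)}{\psi_M(Z)}$$
is finite. By (4), $S=0$ is optimal exactly when $\varepsilon\ge\varepsilon_c$. Optimality of $S=0$ implies (2), so $\varepsilon_0\le\varepsilon_c$.

*Part (i).* Let $S\ne0$ satisfy $SGS=0$. It suffices to show that $\varepsilon<\varepsilon_\theta$ and $\varepsilon<\varepsilon_\sharp$.

We have $S^{1/2}GS^{1/2}=0$, so $\mathrm{Tr}[\nabla\mathcal J(Z)Z]=0$ by (8). Write $\partial\varphi$ for the derivative of $t\mapsto\varphi(tZ)$ at $t=1$. By concavity of $g$,
$$\varepsilon\,\partial\psi_M=\partial g\le\mathrm{Tr}(DZ).$$
Next,
$$
\partial\psi_M=\mathrm{Tr}\big[I-(I+M^{1/2}ZM^{1/2})^{-1}\big]+\mathrm{Tr}\big[(I-Z)^{-1}Z\big].
$$
The same formula gives $\partial\psi_{M_\theta}$ if $Z$ is replaced by $\mathrm{diag}(\theta_kZ_k)\preceq Z$ in the first trace. Since $\psi_{M_\theta}$ is strictly convex by Lemma 2,
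$$
\partial\psi_M\ge\partial\psi_{M_\theta}>\mathrm{Tr}[\nabla\psi_{M_\theta}(0)Z]=\sum_k\mathrm{Tr}[(I+\theta_kM_{kk})Z_k].
$$
Together with $D_k\preceq\varepsilon_\theta(I+\theta_kM_{kk})$, this gives $\varepsilon<\varepsilon_\theta$.

For the second bound we follow [1, Appendix J] in taking the first $k$ with $S_k\ne0$, so that $\Sigma_k=\Sigma_k^0$. Choose $w$ with $S_kw\ne0$ and put $v=L_kS_kw$. Then $w^\top S_kv>0$, so $v^\top S_kv>0$. From $S_kG_kS_k=0$,
$$v^\top E_k\Sigma_k^0E_k^\top v=v^\top(\Gamma_k+S_k)v>v^\top\Gamma_kv .$$
Thus $\lambda_{\max}(\Xi_k)>1$, and
$$
\varepsilon<\varepsilon\lambda_{\max}(\Xi_k)\le
\sigma_{\max}\big(H_k^{-1/2}B_k^\top\Pi_{k+1}^{1/2}\big)^2\,
\sigma_{\max}\big(\Pi_{k+1}^{1/2}A_k(\Sigma_k^0)^{1/2}\big)^2 .
$$
The first factor equals $\mu/(1+\mu)$ with $\mu=\lambda_{\max}(B_k^\top\Pi_{k+1}B_k)$. Both factors are nondecreasing in $\Pi_{k+1}\preceq\hat\Pi_{k+1}$. Hence $\varepsilon<\varepsilon_\sharp$.

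*Part (ii).* If $\kappa\le1$, then $\theta=\mathbf 1$ is admissible and $\varepsilon_\theta=\varepsilon_0$. If $n=1$, then $\hat\Pi_{k+1}B_k\hat H_k^{-1}B_k^\top=\mu_k/(1+\mu_k)$, so $\varepsilon_\sharp=\varepsilon_0$.

*Part (iii).* Some $S_k$ is nonzero, so the policy covariance $S_k-S_kL_kS_k=S_kL_k\Gamma_k$ is nonzero. Also, $S_kG_kS_k=0$ gives $S_kL_kE_k\Sigma_kE_k^\top L_kS_k=S_kL_kS_k\ne0$. So the gain is nonzero. □

### D Proof of Proposition 2

Consider any policy and priors of finite cost, so that the inputs are square integrable. Let $x_k^0\sim\mathcal N(0,\Sigma_k^0)$ be the uncontrolled state driven by the same initial state and noise. Since $u_k$ is independent of $w_k,w_{k+1},\dots$, the expected quadratic cost equals
$$
J(0)+\sum_k\mathbb E[u_k^\top B_k^\top\hat\Pi_{k+1}A_kx_k^0]+\tfrac12\mathbb E[u^\top(R+P)u].
$$
The expected KL divergence at time $k$ is at least the mutual information $\mathcal I(x_k;u_k)$. By data processing, this is at least $\mathcal I(x_k^0;u_k)$.

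For any law $\nu$ with a mean and any vector $a$, the Donsker–Varadhan inequality gives
$$\mathcal D_{\rm KL}[\nu\|\mathcal N(0,\Sigma_k^0)]\ge a^\top\mathbb E_\nu[x]-\tfrac12a^\top\Sigma_k^0a.$$
Apply it to the law of $x_k^0$ given $u_k$, with $a=-A_k^\top\hat\Pi_{k+1}B_ku_k/\varepsilon$. Since $P\succeq0$, the total cost is at least
$$J(0)+\tfrac12\sum_k\mathbb E[u_k^\top(R_k-D_k/\varepsilon)u_k]\ge J(0).\qquad\square$$

### E Proof of Theorem 3

All bounds below are uniform over $\varepsilon\le1$ and over optimal priors. From $G_k\succeq0$ we get $E_k\Sigma_kE_k^\top\preceq L_k^{-1}$. Hence
$$E_k^\top L_kE_k\preceq\Sigma_k^{-1}\preceq W_{k-1}^{-1}.$$
The map $f_k$ is Lipschitz on $\{0\preceq\Pi\preceq\hat\Pi_{k+1}\}$. So (1) gives $\Pi_k=\check\Pi_k+O(\varepsilon)$ by backward induction.

The gain $S_kL_kE_k=\varepsilon^{-1}(\Gamma_k-\Gamma_kL_k\Gamma_k)B_k^\top\Pi_{k+1}A_k$ is bounded, because $0\preceq\Gamma_k-\Gamma_kL_k\Gamma_k\preceq\varepsilon R_k^{-1}$. Thus $\Sigma_k$, $H_k$ and their inverses are bounded.

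Let $r_k=\operatorname{rank}(B_k^\top\check\Pi_{k+1}A_k)$ and $V_k=H_k^{-1/2}B_k^\top\Pi_{k+1}A_k\Sigma_k^{1/2}$. For small $\varepsilon$, the matrix $V_k$ has $r_k$ singular values bounded away from zero, and the others are $O(\varepsilon)$. Since $\Xi_k=V_kV_k^\top/\varepsilon$, exactly $r_k$ eigenvalues of $\Xi_k$ exceed one. Now apply (2). □

### F Proof of Theorem 4

The reduction uses the classical link between local optimality and copositivity [9]. Take a graph with $r$ vertices, adjacency matrix $\mathsf A$ and independence number $\alpha$, and an integer $3\le l\le r$. Deciding whether $\alpha\ge l$ is NP-complete. The Motzkin–Straus theorem [10] states that the minimum of $y^\top(I+\mathsf A)y$ over the probability simplex is $1/\alpha$. Put
$$C=\frac{(2l-1)(I+\mathsf A)-2\,\mathbf 1\mathbf 1^\top}{2l-3}.$$
This matrix has unit diagonal and entries in $[-1,1]$. Over the simplex,
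$$
\min y^\top Cy\ge\frac1{2r^2}\ \text{ if }\alpha<l,\qquad
\min y^\top Cy\le-\frac1{2r^2}\ \text{ if }\alpha\ge l.\tag{9}
$$
We construct a system for which $S=0$ is optimal exactly when $\alpha<l$.

*Parameters.* Fix an integer $N_0\ge1/(\bar\kappa-1)$ and set
$$
\gamma=\frac1{24rN_0},\quad\eta=\frac{\gamma}{2r^2},\quad\zeta=\frac{\eta^2}2,\quad\tau=\frac{3\zeta}8,\quad c=1+2\eta-2\gamma .
$$
The numbers $q=1/(2\eta)$, $p=cq$ and $N=20/\zeta$ are positive integers. Set
$$
\delta=\frac1{pN},\quad b=pqN^2,\quad T=rb,\quad\sigma=\frac{\delta\zeta\tau}4,\quad\omega=\frac\sigma{2T}.
$$
Then $b\delta^2=1/c$, $c\le1$ and $\delta\le\zeta/20$.

Divide the $T$ times into $r$ groups of size $b$, with incidence matrix $U\in\{0,1\}^{r\times T}$. Define
$$
\Lambda=I+\eta C,\quad X=\delta U^\top\Lambda U,\quad a=1+(1+\eta-\gamma)\delta-\sigma,\quad K=aI+\gamma\delta\,\mathbf 1\mathbf 1^\top .
$$
Then $\frac12I\preceq\Lambda\preceq2I$ and $0<a<1$.

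*The system.* Take $n=r+T$, $m=1$, $\varepsilon=1$, $A_k=I$, $Q_k=0$ and $R_k=1-\gamma$. Let $B_k$ be the $k$th column of $\begin{bmatrix}U\\I\end{bmatrix}$, and let
$$
F=\mathrm{diag}(\delta\Lambda,\gamma I),\qquad W_{-1}=\mathrm{diag}(0,K/\gamma^2)+\omega I,\qquad W_k=\omega I\quad(k\ge0).
$$
These data are rational and of size polynomial in $r$.

We have $P=X+\gamma I$, so Lemma 1 applies with this $X$. Write $Z=\mathrm{diag}(z_k)$. Since $\|FB_k\|^2\le4\delta^2+\gamma^2\le1$, (7) gives
$$
g(Z)=\mathrm{Tr}[K(I+ZX)^{-1}Z]+g_\omega,\qquad0\le g_\omega\le\frac\sigma2\sum_kz_k.
$$
Similarly, $D_k\le K_{kk}+\sigma/2<1+X_{kk}=R_k+P_{kk}$. So $\varepsilon_0<1$.

To bound $\kappa$, use the row sums of $M\circ M$. We have $\sum_{j'}\Lambda_{jj'}^2\le1+\gamma$ and $2\gamma X_{kk}+\gamma^2\le\gamma$. Hence
$$
\kappa\le\frac{(1+\gamma)/c+\gamma}{(1-\gamma)^2}\le\frac{1+2\gamma}{1-4\gamma}\le1+8\gamma\le\bar\kappa .
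$$

*The objective.* Put $y=\delta Uz$ and $Y=\mathrm{diag}(y)$. Then $|I+ZX|=|I+Y\Lambda|$, and
$$(I+ZX)^{-1}Z=Z-ZX_ZZ,\qquad X_Z=\delta U^\top(\Lambda^{-1}+Y)^{-1}U.$$
Also $\mathrm{Tr}(KZ)=(1-\sigma)\sum_kz_k+\mathrm{Tr}(Y\Lambda)$. Substituting into (4) gives
$$
\mathcal J=\Big(\sigma\sum_kz_k-g_\omega\Big)
+\Big(\sum_k[-\log(1-z_k)-z_k]-\frac c2\|y\|^2\Big)
+a\sum_kz_k^2(X_Z)_{kk}+h(y),\tag{10}
$$
where
$$
h(y)=\frac c2\|y\|^2+\log|I+Y\Lambda|-\mathrm{Tr}(Y\Lambda)+\gamma\,y^\top(\Lambda^{-1}+Y)^{-1}y .
$$

Let $\lambda_1\ge\dots\ge\lambda_r\ge0$ be the eigenvalues of $Y\Lambda$. Then
$$\sum_i\lambda_i^2=(1+2\eta)\|y\|^2+\eta^2y^\top(C\circ C)y.$$
Let $\ell(x)=\log(1+x)-x+x^2/2=\int_0^x\frac{t^2}{1+t}\,dt$. For $x\ge0$ it lies between $\frac{x^3}{3(1+x)}$ and $\frac{x^3}3$. By the choice of $c$,
$$
h(y)=\gamma\eta\,y^\top Cy-\zeta\,y^\top(C\circ C)y+\sum_i\ell(\lambda_i)-\gamma\,y^\top[\Lambda-(\Lambda^{-1}+Y)^{-1}]y.\tag{11}
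$$
The matrix in square brackets lies between $0$ and $\frac{\lambda_1}{1+\lambda_1}\Lambda$. Note also that $\gamma\eta/(2r^2)=2\zeta$.

*Case $\alpha<l$.* By (9), the first two terms of (11) sum to at least $\zeta(\mathbf 1^\top y)^2\ge0$. Since $\lambda_1\ge\max_jy_j$, we have $y^\top\Lambda y\le2r\lambda_1^2$. The last term of (11) is therefore at most $2r\gamma\lambda_1^3/(1+\lambda_1)\le\ell(\lambda_1)$ in absolute value. So $h\ge0$.

By Cauchy–Schwarz, $\sum_kz_k^2\ge\|y\|^2/(b\delta^2)=c\|y\|^2$. Hence all four terms of (10) are nonnegative, and $S=0$ is optimal.

*Case $\alpha\ge l$.* Let $y$ be $\tau$ times a minimizer in (9). Then $\sum_i\lambda_i\le2\tau$, and (11) gives
$$h(y)\le-2\zeta\tau^2+\tfrac83\tau^3=-\zeta\tau^2.$$
This $y$ is realized by $z_k=c\delta y_j$ on group $j$. For this choice, $z_k\le\delta$ and $\sum_kz_k^2=c\|y\|^2\le\tau^2$. We have $(X_Z)_{kk}\le2\delta$, and $-\log(1-z)-z\le z^2/2+z^3$ for $0\le z\le1/2$. So (10) gives
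$$
\mathcal J\le\frac{\sigma\tau}\delta+3\delta\tau^2-\zeta\tau^2\le\Big(\frac14+\frac3{20}-1\Big)\zeta\tau^2<0 .
$$
Thus $S=0$ is not optimal. □

### G Proof of Theorem 5

The iterates stay in a compact sublevel set of $J$. Part (ii) follows from Proposition 1(d) and Theorem 2(i).

For the other parts, normalize $R=I$. The constants $c_1,c_2,\dots>0$ are independent of $i$, and we omit the iteration index where possible. Put $N=S^{1/2}GS^{1/2}$ and $a_i=\mathrm{Tr}(GSG)$. Both $G$ and $N$ are bounded.

Since $G_k\preceq L_k\preceq(S_k+c_1I)^{-1}$ and $S$ is bounded, $I-N\succeq c_2I$. So $S^+=S^{1/2}(I-N)S^{1/2}\succ0$. By Proposition 1(d),
$$
J(S)-J(S^+)\ge\frac\varepsilon2\big(-\mathrm{Tr}N-\log|I-N|\big)\ge c_3\|N\|^2 .
$$
Hence $\sum_i\|N^{(i)}\|^2<\infty$.

The identity $(I-N)^{-1}=I+N+N(I-N)^{-1}N$ gives
$$
(S^+)^{-1}=S^{-1}+G+V,\qquad 0\preceq V:=GS^{1/2}(I-N)^{-1}S^{1/2}G\preceq\frac{a_i}{c_2}I.\tag{12}
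$$
The increments in (12) are bounded, so $\lambda_{\min}(S^{(i)})\ge c_4/(i+1)$. Also $\|N\|^2=\mathrm{Tr}(SGSG)\ge\lambda_{\min}(S)\,a_i$. Therefore $\sum_ia_i/(i+1)<\infty$. Kronecker's lemma gives the first statement below, and summing (12) with $(S^{(i)})^{-1}\succ0$ gives the second:
$$
\frac1i\sum_{j<i}a_j\to0,\qquad\frac1i\sum_{j<i}G^{(j)}\succeq-o(1)\,I.\tag{13}
$$
If $S^{(i)}$ converges, (13) shows that its limit satisfies $GS=0$ and $G\succeq0$. This proves (iii).

Now let $\kappa\le1$, and let $Z^*$ minimize $\mathcal J$. Convexity, (8) and $\|GS\|^2\le\lambda_{\max}(S)\,a_i$ give
$$
0\le\mathcal J(Z^{(i)})-\mathcal J(Z^*)\le\mathrm{Tr}\big[\nabla\mathcal J(Z^{(i)})(Z^{(i)}-Z^*)\big]\le-\varepsilon^2\,\mathrm{Tr}(G^{(i)}Z^*)+c_5\sqrt{a_i}.
$$
By (13) and $Z^*\succeq0$, the Cesàro means of the optimality gaps tend to zero. The gaps are nonincreasing, so they tend to zero as well. Every cluster point is therefore optimal, and uniqueness gives $S^{(i)}\to S^*(\varepsilon)$. □
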